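# Loss of Plasticity in Matrix Completion: Depth Turns Memorization into Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on part of a data set and then on all of it can generalize worse than one trained from scratch. For matrix completion, Shin and Yun (2026) proved that a warm-started depth-2 factorization keeps a high rank when the new data add little loss, and found experimentally that depth removes the effect. We prove a separation in test error, for small Gaussian initialization and random observations. A $d\times d$ rank-one matrix with entries $\pm1$, randomly perturbed at scale $1/d$, is fitted first on its diagonal and then on about $dD$ additional random entries. (a) Depth 2 has a sharp threshold at $D_*=4(\log d/\log\log d)^2$. Below it, down to $D=(\log d)^{1+\gamma}$, gradient flow fits every observation while its relative error stays at $1-o(1)$, although a cold start recovers the matrix. Above it, the error along the trajectory becomes small. (b) Every depth $L\ge3$ recovers the matrix exactly from its warm start once $D\ge(\log d)^{2-2/L+\gamma}$. On the same data, one extra layer therefore changes the warm-start error from that of the zero predictor to zero.

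## 1 Introduction

When more data arrive, it is natural to continue training the model already in hand. Ash and Adams (2020) showed that such a *warm start* can generalize worse than a *cold start*, even though both fit the same final training set. Kleinman et al. (2024) found this *loss of plasticity* in matrix completion with linear networks.

Shin and Yun (2026) connect the phenomenon to depth. On disconnected observations, a depth-2 factorization splits into independent systems and learns a high-rank matrix. At depth $L\ge3$ the middle layers couple these systems, and for a symmetric family of initializations the learned matrix approaches rank one. They also prove that a pre-trained depth-2 model keeps a high stable rank, in a $2\times2$ example and in a lazy regime where the added loss is very small. Their experiments suggest that deeper models stay plastic.

These results do not reach the statistical question. New samples that identify the matrix add a large loss, so post-training need not be lazy. A high stable rank of the factors does not by itself determine the test error. Nor does low rank guarantee adaptation: a deep model pre-trained on the diagonal gets half of the other signs wrong, and must correct them from sparse data. We ask:

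- *How much test error does a warm start cost, and how many new samples remove that cost?*
- *Does depth provably restore plasticity from random initialization?*

We answer both questions for rank-one targets and the diagonal pre-training of Shin and Yun. With $d(\log d/\log\log d)^2$ random entries of a nearly $\pm1$ target, the limiting outcomes are as follows.

| Model | Training loss | Relative test error |
|---|---|---|
| Depth 2, cold start | 0 | 0 |
| Depth 2, warm start | 0 | 1 |
| Any depth $L\ge3$, warm start | 0 | 0 |

Section 3 identifies the pre-trained weights. Section 4 treats post-training. Further related work is in Appendix A, and the proofs are in Appendices B–D.

## 2 Problem Setting

The model is $W=W_L\cdots W_1$ with $W_l\in\mathbb R^{d\times d}$ and parameters $\theta=(W_1,\dots,W_L)$. For a set $\Omega$ of observed entries, it is trained by gradient flow:
$$\theta'=-\nabla\phi(\theta;\Omega),\qquad \phi(\theta;\Omega)=\frac12\sum_{(i,j)\in\Omega}(w_{ij}-w^*_{ij})^2 .$$
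The initialization is $\alpha\theta_0$, where $\theta_0$ has independent standard Gaussian entries. We measure $\operatorname{err}(W)=\|W-W^*\|_F/\|W^*\|_F$.

The set $\Omega_{\rm pre}$ is the diagonal. The set $\Omega_{\rm post}$ contains the diagonal, and each other entry independently with probability $D/d$. A **cold start** trains on $\Omega_{\rm post}$ from $\alpha\theta_0$. A **warm start** trains on $\Omega_{\rm pre}$ from $\alpha\theta_0$ to convergence, and then on $\Omega_{\rm post}$.

**Definition 1 (Targets).** Fix $\mu\ge1$. Let $\bar u,v\in\mathbb R^d$ be any vectors whose entries have mean square 1 and absolute values in $[1/\mu,\mu]$. The target is $W^*=uv^\top$, where $u_i=e^{\xi_i}\bar u_i$ and $\xi$ is uniform on $[-1/d,1/d]^d$. The target is **flat** if $\mu=1$.

The perturbation $\xi$ is needed only in Theorem 4.3, where it keeps the warm start off the stable sets of saddles. The observations are noiseless.

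**Definition 2 (Exact recovery).** An event holds **asymptotically almost surely (a.a.s.)** if $\lim_{d\to\infty}\liminf_{\alpha\to0}\Pr=1$, with $L$ and $\mu$ fixed. Training **recovers $W^*$ exactly** if, for every positive sequence $\eta_d$, a.a.s. the flow converges and $\operatorname{err}(W(\infty))\le\eta_d$.

Changing the signs of rows of $W_L$ and columns of $W_1$ preserves the law of $\theta_0$. We therefore assume from now on that $u$ and $v$ are positive.

## 3 What Pre-training Leaves in the Weights

In this section $d$ is fixed and the diagonal of $W^*$ is any positive vector.

### 3.1 Depth 2 Stores Independent Directions

**Proposition 3.1.** *Let $L=2$. As $\alpha\to0$, row $i$ of the pre-trained $W_2$ and column $i$ of the pre-trained $W_1$ both converge almost surely to $\sqrt{w_{ii}^*}\,y_i$, where $y_1,\dots,y_d$ are independent uniform unit vectors.*

This is the small-initialization limit of Proposition 4.1 of Shin and Yun (2026).

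### 3.2 Deep Networks Store Independent Signs

Call a network *aligned* if $W_l=g\,q_lq_{l-1}^\top$ for some $g>0$ and unit vectors $q_0,\dots,q_L$. For $\varepsilon\in\{\pm1\}^d$, let $\mathcal M_\varepsilon=\mathcal M_{-\varepsilon}$ be the compact set of aligned networks with
$$w_{ij}=\varepsilon_i\varepsilon_j\sqrt{w^*_{ii}w^*_{jj}} .$$

**Theorem 3.2.** *Let $L\ge3$ and $\eta>0$. With probability tending to one as $\alpha\to0$, pre-training converges to a point within $\eta$ of some $\mathcal M_\varepsilon$. The pair $\pm\varepsilon$ is asymptotically uniform.*

The proof, in Appendix B.2, rests on two time scales. After the first mode has grown, an unfitted diagonal entry can join it in time $O(\log(1/\alpha))$. A second mode needs a time polynomial in $1/\alpha$.

**Remark.** For diagonal observations, this extends the rank-one limit of Shin and Yun, which addresses a question of Menon (2024), to Gaussian weights. It also shows why low rank is only a starting point. The pre-trained matrix has entries of the right size, but almost no correlation with $W^*$.

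## 4 Loss of Plasticity Under Random Observations

### 4.1 The Cold-Start Baseline

**Proposition 4.1.** *Let $L=2$, let $W^*$ have rank one and positive entries, and let the bipartite graph of $\Omega$ on all rows and columns be connected. For almost every $\theta_0$, the flow converges for all small $\alpha$, and $W(\infty)\to W^*$ as $\alpha\to0$.*

The graph of $\Omega_{\rm post}$ is a.a.s. connected when $D\ge(1+\epsilon)\log d$. A cold start then recovers $W^*$ exactly.

### 4.2 Post-training at Depth 2: A Sharp Memorization Threshold

**Theorem 4.2.** *Let $L=2$, let the target be flat, fix $\gamma,\epsilon\in(0,1)$, and put*
$$D_*=4\Big(\frac{\log d}{\log\log d}\Big)^2 .$$
*The post-training trajectory of the warm start satisfies the following.*

*(a) Suppose $(\log d)^{1+\gamma}\le D\le(1-\epsilon)D_*$. There is $c>0$ such that a.a.s. the flow converges to zero training loss and*
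$$\sup_{t\ge0}\|W(t)\|_F\le d^{-c}\,\|W^*\|_F .$$
*Every row of $W_2(\infty)$ and column of $W_1(\infty)$ has squared norm $(\frac12+o(1))\sqrt D$.*

*(b) Suppose $(1+\epsilon)D_*\le D\le d$. For every fixed $\eta>0$, a.a.s. $\inf_t\operatorname{err}(W(t))\le\eta$.*

The threshold comes from a race between two parts of the spectrum of the observation graph. The target grows along the eigenvalue $D$ and needs time $(\log d)/(2D)$ to emerge. Locally the graph is a tree, with spectral edge $2\sqrt D$. The stored directions grow along this edge and fit all observations in time about $(\log D)/(8\sqrt D)$. The two times agree when $\sqrt D\log D=4\log d$, that is, at $D\sim D_*$.

**Remark.** The failure in (a) is not lazy training, since the squared row norms grow from 1 to $\sqrt D/2$. Early stopping cannot repair it, since the bound holds at all times.

### 4.3 Post-training at Depth $L\ge3$: Exact Recovery

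**Theorem 4.3.** *Fix $L\ge3$, $\mu\ge1$ and $\gamma>0$. If $(\log d)^{2-2/L+\gamma}\le D\le d$, the warm start recovers $W^*$ exactly.*

By Theorem 3.2, all rows share one hidden direction, so they cannot fit observations independently. The wrong sign pattern first shrinks, and the target then grows in its place. The main difficulty is to keep single coordinates from becoming large during this exchange. We do so by showing that the product cannot shrink too far (Appendix C.5).

**Corollary 4.4.** *Let the target be flat and $D=(\log d/\log\log d)^2$. At depth 2, the cold start recovers $W^*$ exactly, while the warm start a.a.s. interpolates with error $1-o(1)$. At every fixed depth $L\ge3$, the warm start recovers $W^*$ exactly.*

## 5 Conclusion

Pre-training on $d$ correct entries can remove all generalization from a depth-2 factorization, and a third layer restores it. The difference lies in what pre-training stores: independent directions at depth 2, and only signs at larger depth.

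Our results concern rank-one targets, diagonal pre-training and vanishing initialization. Theorem 4.2(b) controls the best error along the trajectory, not the final error. We do not know whether the exponent $2-2/L$ is optimal.

## A Further Related Works

### A.1 Implicit Regularization in Matrix Completion

The slow growth of small modes at depth $L\ge3$ is due to Arora et al. (2019). It underlies the greedy and saddle-to-saddle pictures of Li et al. (2021) and Jacot et al. (2021). Our analysis near the origin follows Li et al. and Kumar and Haupt (2024). Bai et al. (2024) identified the role of connectivity at depth 2. Proposition 4.1 combines the spectral phase of Li et al. with a positivity argument in the spirit of Ma et al. (2019).

Kim and Chung (2023) and Ma and Fattahi (2024) prove recovery from random entries at depth 2 with small initialization. The rank-one result of Kim and Chung assumes $D\gtrsim\log^{22}d$. The separation here requires a start of the same size as the target, and $D$ below $\log^2d$. Memorization in matrix completion is known in the kernel regime of large initialization (Woodworth et al., 2020; Lyu et al., 2023). In Theorem 4.2 the harmful weights are produced by training, and they move far from their starting values.

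### A.2 Loss of Plasticity

The closest work is Shin and Yun (2026). Shin et al. (2024) attribute the warm-start gap to memorization in an abstract learning model. Anguita et al. (2026), Declèves et al. (2026) and Nwemadji et al. (2026) analyze how pre-training helps or hurts in diagonal networks and single-index models. We know of no earlier proof that depth removes a warm-start gap in test error.

## B Proof for Section 3

### B.1 Proof for Proposition 3.1

Let $a$ be row $i$ of $W_2$ and $b$ column $i$ of $W_1$. Put $p=a+b$, $q=a-b$ and $r=w_{ii}^*-(|p|^2-|q|^2)/4$. Then $p'=rp$ and $q'=-rq$. The two directions and the product $|p||q|=O(\alpha^2)$ are conserved, and $r'=-r(|p|^2+|q|^2)/2$ drives $r$ to zero. As $\alpha\to0$, we get $q(\infty)\to0$ and $p(\infty)\to2\sqrt{w^*_{ii}}\,p(0)/|p(0)|$. ∎

### B.2 Proof for Theorem 3.2

Write $\phi=\phi(0)-N+\frac12\sum_iw_{ii}^2$, where $N(\theta)=\sum_iw^*_{ii}w_{ii}$ is multilinear in the layers. The flow conserves the imbalances $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ (Arora et al., 2018). It also conserves $|W_L^\top e_i|^2-|W_1e_i|^2$, because both terms have derivative $2(w_{ii}^*-w_{ii})w_{ii}$. All these quantities are $O(\alpha^2)$.

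**Step 1: the flow $\theta'=\nabla N$.** This flow preserves volume, since $N$ is harmonic, and $(\|\theta\|^2)'=2LN$. The points of a centered ball whose trajectories keep $N\le0$ thus form a compact forward-invariant set. By Poincaré recurrence, almost every such point is recurrent, hence critical for $N$. So this set is null.

Almost every trajectory therefore reaches $N>0$ and blows up. In the time $d\tau=\|\theta\|^{L-2}dt$, which tends to infinity, $\omega=\theta/\|\theta\|$ follows gradient ascent of $N$ on the sphere. By Lemma D.1(iii), it almost surely converges to a critical point with $N>0$ and no positive Hessian eigenvalue.

At such a point $\nabla_{W_l}N=\Lambda W_l$ for one $\Lambda>0$, which forces the imbalances to vanish. Hence $W_l=\sum_ks_kq_{l,k}q_{l-1,k}^\top$ with orthonormal families, and $N=\sum_kc_ks_k^L$ with $c_ks_k^{L-2}=\Lambda$. Since $L>2$, the function $N$ is strictly convex in $(s_k^2)$. Two nonzero modes would give a positive Hessian direction, so the limit is aligned. Its vectors $q_L,q_0$ are singular vectors of $\operatorname{diag}(w_{ii}^*)$. Thus $N\ge3c_*$ there, for a deterministic $c_*>0$.

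**Step 2: the true flow stays nearly aligned.** In this step, $O(\cdot)$ may depend on $\theta_0$. The imbalance bounds give
$$W_{L-1:1}W_{L-1:1}^\top=(W_L^\top W_L)^{L-1}+O(\alpha^2\|\theta\|^{2L-4}),$$
where $W_{L-1:1}=W_{L-1}\cdots W_1$. The residual is bounded, so the second singular value $\sigma$ of $W_L$ satisfies
$$\sigma'\le C\sigma^{L-1}+O(\alpha\|\theta\|^{L-2}).\tag{1}$$

Before blow-up, $\theta(\alpha^{2-L}t)/\alpha$ converges to the flow of Step 1. Fix a small $\eta$. For small $\alpha$, the true flow reaches a point with
$$N(\omega)\ge2c_*,\qquad \sigma\le\eta\|\theta\|,\qquad \alpha/\eta\le\|\theta\|=O(\alpha).$$
Afterwards,
$$\frac{d\log\|\theta\|}{d\tau}=LN(\omega)+O(\|\theta\|^L),\qquad \frac{dN(\omega)}{d\tau}\ge-C\|\theta\|^L .$$
So $N(\omega)\ge c_*$, and $\|\theta\|$ grows at rate at least $c_*$, until the time $t_0$ at which it equals a small constant. Thus
$$t_0=O(\alpha^{2-L}),\qquad \int_0^{t_0}\|\theta\|^{2L-2}dt=O(1),\qquad \phi(\theta(t_0))\le\phi(0)-c .$$
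By (1), $d\sigma/d\tau\le c_*\sigma/3+O(\alpha)$ while $\sigma/\|\theta\|$ is small. That ratio therefore stays small, and $\sigma(t_0)=O(\alpha^{2/3})$.

Let $\Sigma$ be the set of aligned networks with $|q_{L,i}|=|q_{0,i}|$ for every coordinate $i$ and $\phi\le\phi(0)-c$. It is compact, because $g^L=\sum_i|w_{ii}|$ on it. Fix any $K$. By (1), $\sigma\le\sqrt\alpha$ on $[t_0,t_0+K\log(1/\alpha)]$ as long as $\theta$ stays in a fixed ball. By compactness and the conservation laws, $\theta$ then stays within $o(1)$ of $\Sigma$, so it cannot leave a large ball during this interval.

**Step 3: saddles are left in logarithmic time.** At a critical point in $\Sigma$, each $i$ either has $w_{ii}=w_{ii}^*$, or has row $i$ of $W_L$ and column $i$ of $W_1$ equal to zero. In the second case, replace these by $hq_{L-1}^\top$ and $hq_1$. The only observed entry that changes is $w_{ii}$, which becomes $h^2g^{L-2}$. So each critical point in $\Sigma$ is a strict saddle or lies in some $\mathcal M_\varepsilon$.

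The saddles form a compact set. Cover it by finitely many balls whose doubles satisfy Lemma D.2, and let $\rho$ be their least radius. Starting at $\lceil t_0\rceil$, take consecutive intervals $I_1,\dots,I_J$ of lengths $\lceil K_j\log(1/\alpha)\rceil$. By Lemma D.1(ii), if $J$ is a large constant, the path has length less than $\rho/4$ on some $I_j$. At some time in $I_j$ the gradient is $o(1)$, so $\theta$ is within $o(1)$ of a critical point in $\Sigma$.

If that point is a saddle, $\theta$ stays in one doubled ball throughout $I_j$. We bound the probability of this event. The left endpoint of $I_j$ is an integer $k\le\alpha^{-L}$. Since $\Delta\phi=\sum_i|\nabla w_{ii}|^2\le C\|\theta\|^{2L-2}$, Liouville's formula bounds the Jacobian of the time-$k$ map from below by $\alpha^{C(1+K_1+\dots+K_{j-1})}$. The density of $\alpha\theta_0$ is at most $\alpha^{-Ld^2}$. Summing over $k$ and using Lemma D.2, the probability is at most
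$$o(1)+C\alpha^{\,cK_j-L-Ld^2-C(1+K_1+\dots+K_{j-1})}.$$
This tends to zero if $K_1,\dots,K_J$ are chosen successively large.

So $\theta$ comes within $o(1)$ of some $\mathcal M_\varepsilon$, and by Lemma D.1(i) it converges nearby. Finally, flipping row $i$ of $W_L$ together with column $i$ of $W_1$ preserves both the loss and the initial law. Hence $\pm\varepsilon$ is uniform. ∎

## C Proof for Section 4

### C.1 The Observation Graph

Let $G$ be the bipartite graph of $\Omega_{\rm post}$ on $2d$ vertices. Write $\Delta$ for its maximum degree, $B_k(v)$ for a ball, and $\partial v$ for the neighbors of a vertex $v$. Let $P$ be the adjacency matrix divided by $D$. Let $P_0$ replace each coordinate of a vector by the vector's mean on the opposite side. Put
$$E=P-P_0,\qquad \lambda=C_0/\sqrt D,\qquad \kappa=\lceil\log^2D\rceil,$$
where $C_0$ is a large constant.

**Lemma C.1.** *If $(\log d)^{1+\gamma}\le D\le d$, each of the following holds with probability $1-o(1)$.*

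- **(G1)** *For a given bounded vector $f$, $\|Ef\|_\infty=O(\sqrt{\log d/D})$. In particular, all degrees are $D(1+O(D^{-c}))$.*
- **(G2)** *$\|E\|=O(D^{-1/2})$.*
- **(G3)** *For fixed $\epsilon\in(0,1]$, every vertex set $S$ with $|S|\le d/D^{4/\epsilon}$ spans at most $(1+\epsilon)|S|$ edges.*
- **(G4)** *If $D\le\log^3d$, every ball of radius $3\kappa$ has $d^{o(1)}$ vertices and at most one cycle.*
- **(G5)** *For all $M>0$ and all $f,g\in[0,M]^d$ with means $\bar f,\bar g$,*
$$\Big|\frac1{dD}\sum_{(i,j)\in\Omega_{\rm post}}f_ig_j-\bar f\bar g\Big|\le\frac{\bar f\bar g}{\log D}+\frac{CM\log^2D}{D}(\bar f+\bar g).$$

*Proof.* (G1) is Bernstein's inequality, and (G2) is Lemma D.3(i).

If $S$ involves $s$ distinct indices, it spans exactly $|S|-s$ diagonal edges. For (G3) it thus suffices that any $s$ indices span at most $(1+\epsilon)s$ random entries. This fails with probability at most $\sum_s(ed/s)^s(eDs/d)^{(1+\epsilon)s}=o(1)$. Likewise, two cycles in a ball give $s\le12\kappa+1$ indices that span $s+1$ random entries. This has probability at most $\sum_sd^s(s^2D/d)^{s+1}=o(1)$, which proves (G4).

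For (G5), take a row set and a column set, of sizes $s\le t$. Let $X$ count the random entries between them, and let $m=stD/d$. Bernstein's inequality gives $\Pr(|X-m|>\delta m+y)\le2e^{-\delta y/3}$. There are at most $2(ed/t)^{2t}$ such pairs. For $t\ge d/(2D^4)$, take a union bound with $\delta=1/\log D$ and $y=Ct\log^2D$. For smaller $t$, (G3) gives $X,m\le4t$. The diagonal changes the count by at most $t$. Integrating over the level sets of $f$ and $g$ proves (G5). ∎

An *edge matrix* is a symmetric matrix supported on the edges of $G$. Its largest Euclidean row norm is $\|R\|_{\rm row}$. We write $[X]_G$ for the restriction of $X$ to the edges, and $U_B$ for the rows of $U$ indexed by $B$.

**Lemma C.2.** *Let $R$ be an edge matrix.*

*(i) If each subset $S'$ of $S$ spans at most $(1+\epsilon)|S'|$ edges, with $\epsilon\ge0$, then $\|R_{S,S}\|\le(2+\epsilon)\|R\|_{\rm row}$.*

*(ii) For fixed $\epsilon\in(0,1]$ there is $K$ such that, for all $y$,*
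$$|Ry|_2\le\|R\|_{\rm row}\big((2+\epsilon)|y|_2+D^Kd^{-1/2}|y|_1\big).$$

*(iii) If $U'=R(t)U$ and $I=\int_0^t\|R\|_{\rm row}$, then $\|U(t)\|\le e^{\sqrt\Delta I}\|U(0)\|$ and*
$$\|U(t)_B\|\le\|U(0)\|\,e^{(2+\epsilon)I}\Big(1+ID^K\sqrt{|B|/d}\;e^{\sqrt\Delta I}\Big).$$

*Proof.* (i) The fractional form of Hall's theorem gives weights $a_{vw}\ge0$ on the edges of $S$ with $a_{vw}+a_{wv}=1$ and $\sum_va_{vw}\le1+\epsilon$. Write $R_{S,S}=R_1+R_1^\top$ with $(R_1)_{vw}=a_{vw}R_{vw}$. Cauchy–Schwarz in each row gives $\|R_1\|\le\sqrt{1+\epsilon}\,\|R\|_{\rm row}$.

(ii) Split off the $s=\lfloor d/(D^{4/\epsilon}(\Delta+1))\rfloor$ largest coordinates of $y$. Apply (i) and (G3) to these vertices together with their neighbors. The rest of $y$ has norm at most $|y|_1/\sqrt{s+1}$, and $\|R\|\le\|R\|_{1\to1}\le\sqrt\Delta\|R\|_{\rm row}$.

(iii) Evolve a unit vector supported on $B$ by the adjoint equation. Its $\ell^1$ norm is at most $\sqrt{|B|}e^{\sqrt\Delta I}$. Apply (ii) and Grönwall's inequality to its $\ell^2$ norm. ∎

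### C.2 Proof for Proposition 4.1

Stack the rows of $W_2$ and the columns of $W_1$ into $Z\in\mathbb R^{2d\times d}$. Let $A$ be the edge matrix of observed target values. The flow is
$$Z'=RZ,\qquad R=A-[ZZ^\top]_G.\tag{2}$$
By Perron–Frobenius, the top eigenvalue $\Lambda_1=\|A\|$ is simple and has a positive unit eigenvector $\psi$. Let $\Lambda_2$ be the next eigenvalue. Almost surely $\zeta=Z(0)^\top\psi/\alpha\ne0$.

Fix a small $\eta$ and put $t_\alpha=\Lambda_1^{-1}\log(\eta/\alpha)$. Duhamel's formula gives $Z(t)=e^{tA}Z(0)+O(\alpha^3e^{3\Lambda_1t})$ up to $t_\alpha$. The product of the top two singular values of $Z$ grows at a rate bounded by the sum of the top two eigenvalues of $R$. At $t_\alpha$ it is therefore $O(\alpha^2e^{(\Lambda_1+\Lambda_2)t_\alpha})=o(1)$. So each limit point of $Z(t_\alpha)$ has rank one and equals $\eta\psi\zeta^\top+O(\eta^3)$. Its left factor $(a,b)$ can be taken positive.

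From such a point, $s_i=a_i/u_i$ on the rows and $s_j=v_j/b_j$ on the columns satisfy
$$s_i'=\sum_{j\in\partial i}b_j^2(s_j-s_i),\qquad s_j'=\sum_{i\in\partial j}s_ju_ia_i(s_i-s_j).$$
They remain between their initial extremes. The flow is thus bounded and converges to a critical point. There the maximum principle makes $s$ constant, so $ab^\top=W^*$. Continuity of the flow and Lemma D.1(i) finish the proof. ∎

### C.3 Proof for Theorem 4.2(a)

Let $\Pi$ be the adjacency matrix of the diagonal edges. By Proposition 3.1 and standard Gaussian bounds, a.a.s. post-training starts from $Z_0$ with
$$\|Z_0\|\le4,\qquad Z_0Z_0^\top=I_{2d}+\Pi+O(d^{-1/3})\ \text{ entrywise}.\tag{3}$$
Let $H$ be the adjacency matrix divided by $\sqrt\Delta$. Rescale (2) by $\tau=\sqrt\Delta\,t$ and $U=\Delta^{-1/4}Z$. It becomes
$$U'=RU,\qquad R=H-[UU^\top]_G+O(1/d),$$
where the last term is a constant edge matrix, measured in $\|\cdot\|_{\rm row}$.

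The hypothesis gives $\sqrt D\log D\le4\sqrt{1-\epsilon}\,\log d$. We can thus fix $\epsilon',c>0$ such that $I_{\max}=(\frac18+\epsilon')\log D$ satisfies $\sqrt\Delta I_{\max}\le(\frac12-2c)\log d$. We work up to the time at which $I=\int\|R\|_{\rm row}\,d\tau$ reaches $I_{\max}$, and show that it never does. Until then, Lemma C.2(iii) gives $\|U_B\|\le D$ on balls of radius $\kappa+1$. The same holds for $e^{\tau H}U(0)$ when $\tau\le I_{\max}$.

Define
$$\|U\|_{\rm loc}=\max_v\max_{0\le k\le\kappa}2^{-k}\|U_{B_k(v)}\| .$$
Then
$$\|RU\|_{\rm loc}\le4\|R\|_{\rm row}\big(\|U\|_{\rm loc}+D^{-\omega(1)}\big),\qquad \|[UV^\top+VU^\top]_G\|_{\rm row}\le4\|U\|_{\rm loc}\|V\|_{\rm loc}.\tag{4}$$
The first bound holds for every edge matrix $R$ whenever $\|U_B\|=O(D)$ on balls of radius $\kappa+1$, by (G4) and Lemma C.2(i). The second follows from the definition with $k=0,1$.

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and put
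$$F(\tau)=\Big(\int e^{2\tau x}\,d\mathrm{sc}\Big)^{1/2}\asymp e^{2\tau}(1+\tau)^{-3/4},\qquad \zeta(\tau)=\Delta^{-1/4}F(\tau).$$
Define $\tau_*$ by $\zeta(\tau_*)^2=\frac12$, so that $\tau_*=(\frac18+o(1))\log D$. Put $U_*=e^{\tau_*H}U(0)$ and $X_*=U_*U_*^\top$.

**Lemma C.3 (Linear growth).**

*(i) $\|e^{\tau H}U(0)\|_{\rm loc}\le C\zeta(\tau)$ for $\tau\le\tau_*$.*

*(ii) In $\|\cdot\|_{\rm loc}$, $HU_*=2U_*+o(1)$, and $e^{(\tau_*-s)H}U(0)=e^{-2s}U_*+o(1)$ for fixed $s\ge0$.*

*(iii) In $\|\cdot\|_{\rm row}$, $[X_*]_G=H+o(1)$. For any edge matrix $R$, with $r_v=\sum_wH_{vw}R_{vw}$,*
$$[RX_*+X_*R]_G=\Big(R_{vw}+\tfrac32H_{vw}(r_v+r_w)\Big)_{v,w}+o(\|R\|_{\rm row}).$$

*Proof.* Fix $v$ and take a breadth-first tree of $B_{3\kappa}(v)$. It omits at most one edge of the ball. Add new vertices to obtain an infinite tree in which every vertex has $\Delta$ children. Let $S$ be the isometry that copies the value at each vertex, divided by $\sqrt\Delta$, to its children. Put $J=S+S^\top$.

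Choose an orthonormal basis of $\ker S^\top$ level by level. The chains $(S^j\xi_0)_{j\ge0}$ that start at its elements form an orthonormal basis of $\ell^2$ of the tree. On each chain, $J$ is equivalent to multiplication by $x$ in $L^2(\mathrm{sc})$. The vector $S^j\xi_0$ corresponds to a Chebyshev polynomial $p_j$ with $|p_j|\le p_j(2)=j+1$. For a unit vector $\xi$ supported on $B_k(v)$, this gives
$$|f(J)\xi|\le(k+1)^{3/2}\|f\|_{L^2(\mathrm{sc})}.\tag{5}$$

We next compare $H$ with $J$, extending all vectors by zero. Let $k\le\kappa$. By (G1), $J-H$ has norm at most $D^{-c'}$ on vectors supported in $B_{3\kappa-1}(v)$, for some $c'>0$. Telescoping gives $|H^j\xi-J^j\xi|\le j2^jD^{-c'}$ for $j\le2\kappa$. For all $j$, iterating Lemma C.2(ii) gives $|H^j\xi|\le3^j+d^{-1/2+o(1)}\Delta^{j/2}$. Now sum the Taylor series of $f(x)=e^{\tau x}$ or $f(x)=xe^{\tau x}$, with $\tau\le\tau_*$:
$$|f(H)\xi-f(J)\xi|\le C(1+\tau)e^{2\tau}D^{-c'}+o(1)=o(F(\tau)).\tag{6}$$
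Claim (i) follows from (3), (5) and (6). So does (ii), since the probability measure $e^{2\tau_*x}d\mathrm{sc}/F(\tau_*)^2$ concentrates at 2.

For (iii), let $\xi$ be supported on $B_2(v)$ and put $y=e^{\tau_*J}\xi$. By (6), both $y$ and $e^{\tau_*H}\xi$ are within $o(F(\tau_*))$ of the restriction of $y$ to $B_{3\kappa}(v)$. On that ball, (3) gives $Z_0Z_0^\top=I+\Pi+o(1)$ in operator norm.

The term $\Pi$ is negligible. Let $\mathcal C$ consist of the deeper endpoint of each diagonal edge in the ball. It contains at most two children of any vertex. Write $y=y_0+Sy_1$ with $y_0\in\ker S^\top$. Then
$$|y_0|\le C\int e^{\tau_*x}d\mathrm{sc}=o(F(\tau_*)),\qquad |(Sy_1)_{\mathcal C}|\le\sqrt{2/\Delta}\,|y_1| .$$
So $|y_{\mathcal C}|=o(F(\tau_*))$, and every edge of $\Pi$ in the ball meets $\mathcal C$.

Hence, up to $o(1)$, the restriction of $X_*$ to $B_2(v)$ is that of the form with entries $\frac12(i+1)(j+1)$ on each chain. Put $h=He_v$, and let $h_2$ be $\Delta^{-1}$ times the indicator of the vertices at distance 2 from $v$. We obtain
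$$(X_*)_{\partial v,\partial v}=\tfrac12(I+3hh^\top)+o(1),\qquad (X_*e_v)_{B_2(v)}=\tfrac12(e_v+2h+3h_2)+o(1).$$
The second formula gives $[X_*]_G=H+o(1)$. Up to $o(\|R\|_{\rm row})$, the first shows that row $v$ of $[RX_*]_G$ is $(\frac12R_{vw}+\frac32H_{vw}r_v)_w$. The second shows that row $v$ of $[X_*R]_G$ is $(\frac12R_{vw}+\frac32H_{vw}r_w)_w$, since $G$ is bipartite. ∎

**Step 1: the linear phase.** Let $V=U-e^{\tau H}U(0)$. By (4),
$$\|V\|_{\rm loc}'\le4\|V\|_{\rm loc}+8\|U\|_{\rm loc}^3+D^{-\omega(1)}.$$
For $\tau'\le\tau$ we have $\zeta(\tau')^3\le Ce^{-4.5(\tau-\tau')}\zeta(\tau)^3$. So while $\|U\|_{\rm loc}\le2C\zeta$, Grönwall's inequality gives $\|V\|_{\rm loc}=O(\zeta^3)$. This preserves the assumed bound until $\zeta$ reaches a small constant. For large fixed $s_0$, Lemma C.3(ii) now yields
$$\|U(\tau_*-s_0)-e^{-2s_0}U_*\|_{\rm loc}\le Ce^{-6s_0}+o(1).$$

**Step 2: saturation.** Let $g(s)=(1+e^{-4s})^{-1/2}$, so that $g'=2g(1-g^2)$. By Lemma C.3, the residual at $gU_*$ is $(1-g^2)H+o(1)$, and $g(s)U_*$ solves the flow up to $o(1)$. Redefine $V=U(\tau_*+s)-g(s)U_*$. While $\|V\|_{\rm loc}\le g$, (4) gives
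$$\|V\|_{\rm loc}'\le(4+Cg^2)\|V\|_{\rm loc}+o(1).$$
Since $g(-s_0)=e^{-2s_0}+O(e^{-6s_0})$, we get $\|V(s)\|_{\rm loc}\le C(s_1)e^{4s-2s_0}+o(1)$ on $[-s_0,s_1]$. This is less than $g$ when $s_0$ is large. Choose $s_1$ large and then $s_0$ large. At $\tau_*+s_1$, both $\|U-U_*\|_{\rm loc}$ and $\|R\|_{\rm row}$ are then below any prescribed $\eta>0$. Up to that time, $\|R\|_{\rm row}\le1+2\|U\|_{\rm loc}^2+O(1/d)$ gives $I\le\tau_*+O(1)$.

**Step 3: convergence.** We have $R'=-[RUU^\top+UU^\top R]_G$. Suppose $\|U-U_*\|_{\rm loc}$ is below a small constant. By (4) and Lemma C.3(iii),
$$R_{vw}'=-R_{vw}-\tfrac32H_{vw}(r_v+r_w),$$
up to an error of row norm at most $\|R\|_{\rm row}/14$. Let $r=\max_v|r_v|$. At a maximizing vertex, no $r_v+r_w$ has sign opposite to $r_v$. Therefore
$$r'\le-r+\tfrac1{14}\|R\|_{\rm row},\qquad \|R\|_{\rm row}'\le-\tfrac{13}{14}\|R\|_{\rm row}+3r .$$
So $\|R\|_{\rm row}+6r$ decays at rate $\frac12$. By (4), $U$ moves only $O(\eta)$ in $\|\cdot\|_{\rm loc}$, and the supposition holds forever.

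The flow thus converges to zero loss, with $I\le\tau_*+O(1)<I_{\max}$. Since $\eta$ is arbitrary and $(X_*)_{vv}=\frac12+o(1)$, the final row norms are as claimed. At all times, $\|Z\|\le4d^{1/2-2c}$ by Lemma C.2(iii), and $\|Z\|_F\le C\sqrt d\,D^{1/4}$. Hence $\|W\|_F\le\|Z\|\|Z\|_F\le d^{-c}\|W^*\|_F$. ∎

### C.4 Proof for Theorem 4.2(b)

The claim concerns a finite time, so we may start from the exactly balanced limit in Proposition 3.1. Rescale time so that $Z'=(R/D)Z$. Let $\rho$ be the largest squared row norm of $Z$, and let $\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$. Schur's inequality gives $\|E\circ ZZ^\top\|\le\|E\|\rho$. Together with $(w^*-w)w\le (w^*)^2/4$, this yields
$$R/D=P_0-\mathcal W/d+O(\lambda(1+\rho)),\qquad \rho'\le1.\tag{7}$$
Put $\delta(t)=\|R/D-P_0\|$.

**Step 1: the rows stay small.** If $D>\log^3d$, put $t_1=0$. Otherwise put $t_1=\frac12(1-D^{-c})\log d$ for a small $c>0$. We claim that $\max_v\|Z_{B_1(v)}\|^2\le D^{1/2-2c}$ on $[0,t_1]$.

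While this holds, $\|R\|_{\rm row}\le\sqrt D(1+O(D^{-2c}))$. The hypothesis gives $\sqrt D\log D\ge(4\sqrt{1+\epsilon}-o(1))\log d$. So $I=\int\|R/D\|_{\rm row}$ satisfies
$$\sqrt\Delta I\le\tfrac12\big(1-\tfrac12D^{-c}\big)\log d,\qquad I\le\frac{(1+o(1))\log D}{8\sqrt{1+\epsilon}} .$$
The first bound gives $e^{\sqrt\Delta I}/\sqrt d=D^{-\omega(1)}$. Lemma C.2(iii), with a small enough parameter, then gives $\|Z_{B_1(v)}\|^2\le D^{1/2-3c}$ and $\|Z\|^2\le d/D$. This proves the claim, and shows that $\delta=O(D^{-2c})$ on $[0,t_1]$.

**Step 2: the target emerges.** Let $\zeta$ be the unit vector along $\sum_iy_i$. Put $y=Z\zeta$ and $\sigma=\mathbf 1^\top y/\sqrt{2d}$. A.a.s. $\sigma(0)\ge1$ and $|y(0)|\le4$. The eigenvalues of $P_0$ are $1,0,-1$, so
$$\sigma'\ge\sigma-\delta|y|,\qquad |y_\perp|'\le\delta|y|,$$
where $y_\perp$ is the part of $y$ orthogonal to $\mathbf 1$. While $\delta$ is small, $|y_\perp|\le4\sigma$ persists and $\sigma'\ge(1-5\delta)\sigma$.

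Fix a small $b>0$, and let $t_2$ be the first time at which $\|Z\|^2=bd$. By (7), $\delta\le2b$ before $t_2$, as long as $t-t_1=o(\sqrt D)$. The growth of $\sigma$ gives $t_2-t_1=O(D^{-c}\log d)$ if $D\le\log^3d$, and $t_2\le\log d$ in both cases. So $t_2-t_1$ is indeed $o(\sqrt D)$.

The product $\sigma_1(Z)\sigma_2(Z)$ grows at rate at most $1+2\delta$, so $\sigma_2(Z(t_2))\le d^{O(b)}$. Also, $\|Z\|$ grows at rate at most $1+\delta$, so $\sigma(t_2)\ge d^{1/2-O(b)}$. Hence $Z(t_2)/\sqrt d$ is within $o(1)$ of a balanced rank-one matrix of squared norm $b$. Its left singular vector is parallel to $y$ up to $o(1)$, so it has correlation at least $1/5$ with $\mathbf 1$.

**Step 3: the error becomes small.** For any further bounded time, $\lambda\rho=o(1)$. By (7), $Z/\sqrt d$ follows the fully observed flow up to $o(1)$ in operator norm. For a balanced rank-one solution of that flow, put $n=\|W\|/d$, and let $m_\pm$ be the correlations of the left factor of $Z$ with $(\mathbf 1,\pm\mathbf 1)$. They obey
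$$m_+'=m_+(1-m_+^2+m_-^2),\qquad (\log n)'=2(m_+^2-m_-^2-n).$$
After a bounded time, therefore, $\|W-W^*\|\le\eta d/4$. Meanwhile $\sigma_2(W)=\sigma_2(Z)^2/2\le d^{O(b)}$, so all but the first mode of $W$ contribute $o(d)$ in Frobenius norm. Hence $\operatorname{err}(W)\le\eta$. ∎

### C.5 Proof for Theorem 4.3

By Theorem 3.2, continuity of the flow and Lemma D.1(i), it suffices to prove the following. With probability $1-o(1)$ over $G$, $\xi$ and uniform $\varepsilon$, the flow started in $\mathcal M_\varepsilon$ converges to a network with product $W^*$.

In this subsection, inner products and $\ell^p$ norms on $\mathbb R^{2d}$ use the uniform probability measure. Products of vectors are entrywise.

#### C.5.1 The aligned flow

Aligned networks stay aligned. Write $W=ab^\top$ with $|a|=|b|$, and put $x=(a,b)$. Both halves of $x(0)$ equal $\varepsilon\sqrt{uv}$. Let $T$ be the edge matrix of target values divided by $D$. Put $w_\pm=(\bar u,\pm v)$, which are orthonormal. By (G2),
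$$T=T_0+N,\qquad T_0=w_+\langle w_+,\cdot\rangle-w_-\langle w_-,\cdot\rangle,\qquad\|N\|\le\lambda .$$
Define
$$n=\|x\|^2,\quad M=\|x\|_\infty^2,\quad s=\langle x,Tx\rangle,\quad q=\langle x^2,Px^2\rangle,\quad m_\pm=\langle w_\pm,x\rangle/\sqrt n,\quad \beta=1-2/L .$$
The outer layers are a fixed multiple of $z=n^{-\beta/2}x$, and $\|z\|^L=n$. After dividing the vector field by the positive factor $Dg^{L-2}$, the flow is
$$z'=Tz-zPx^2=Tz-\|z\|^{L-2}zPz^2,\qquad n'=L(s-q).\tag{8}$$
The normalized loss is a constant minus $\mathcal E=2s-q$, so $\mathcal E$ is nondecreasing. The inequality $(w^*-w)w\le(w^*)^2/4$ gives $(z^2)'\le Cn^{-\beta}$ entrywise. Hence
$$M(t)\le Cn(t)^\beta\Big(1+\int_0^tn^{-\beta}\Big).\tag{9}$$

Fix a small $c>0$, and call a time interval $[0,t]$ *controlled* if $M\le D^{1-c}$ on it. There, (G5) gives $q/n=(1+o(1))n+o(1)$. Also $s/n=m_+^2-m_-^2+O(\lambda)$, so (8) gives $n\le1+o(1)$. Since $Px^2=n+Ex^2$ and $\|Ex^2\|\le\lambda\sqrt{Mn}$,
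$$m_\pm'=m_\pm\big(\pm1-m_+^2+m_-^2+o(1)\big)+O\big(\lambda(1+\sqrt{Mn})\big).\tag{10}$$
The last term is $o(1)$. So if $m_-(0)=o(1)$, then $m_-$ stays $o(1)$, and
$$(\log n)'=L\big(m_+^2-n+o(1)\big).\tag{11}$$

#### C.5.2 No coordinate becomes large

Put $\vartheta=D^{-0.45}$ and $y(t)=e^{tN}x(0)$. The two halves of $y$ have equal norms. For fixed $K$, the following hold with probability $1-o(1)$, uniformly in $t\le K/\lambda$.

- **(Y1)** $\|y\|\asymp1$, $\|y\|_{20}=O(1)$ and $|\langle w_\pm,y\rangle|=o(\vartheta)$.
- **(Y2)** $Py^2\le(1+o(1)+O(\lambda t))\|y\|^2$ entrywise.
- **(Y3)** If $D\le\log^3d$, then $\langle x(0),Nx(0)\rangle=o(\lambda)$ and $\|Nx(0)\|\gtrsim\lambda$.

To see this, condition on $G$ and $\xi$, and expand $y$ in its Taylor series. The vector $N^kx(0)$ is linear in $\varepsilon$, with Euclidean operator norm $O(\lambda^k)$. Its inner products with $w_\pm$ have standard deviation $O(\lambda^kd^{-1/2})$. Its $\ell^{20}$ norm has mean $O(\lambda^k)$ by Khintchine's inequality, and Lipschitz constant $O(\lambda^kd^{-1/20})$ in $\varepsilon$. With Lemma D.3(ii), this gives (Y1). By the same lemma, its Euclidean norm on $\partial v$ is $O(k\lambda^k\sqrt D)$ simultaneously for all vertices $v$ and all $k\ge1$. With (G1), this gives (Y2). The quadratic forms $\langle x(0),Nx(0)\rangle$ and $\|Nx(0)\|^2$ have means $O(1/D)$ and $\Theta(1/D)$, and standard deviations $O(\lambda/\sqrt d)$ and $O(\lambda^2/\sqrt d)$. This gives (Y3).

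**Lemma C.4.** *Assume (Y1) and (Y2). Let $t_1$ be the minimum of $K/\lambda$ and the first time at which $|m_+|=\vartheta$. On $[0,t_1]$,*
$$\frac{x}{\|x\|}=\frac y{\|y\|}+o(1),\qquad n=\frac{(1+o(1))\|y\|^L}{n(0)^{\beta L/2}+L\int_0^t\|y\|^L}\asymp\frac1{1+t}.$$

*Proof.* Define $\chi>0$ by $\chi^2=n(0)^\beta+2\int_0^tn^\beta\|y\|^2$. Put $p=\chi z$, $\nu=n/\|p\|^2$ and $e=p-y$. Then $e(0)=0$, $\chi'/\chi=\nu\|y\|^2$, and
$$e'=T_0p+Ne+\nu\|y\|^2e-\nu(pPp^2-yPy^2)-\nu\,yEy^2 .$$
Work while $\|e\|\le D^{-0.01}$. Then $(\chi^L)'=L\|p\|^{L-2}\|y\|^2=(L+o(1))\|y\|^L$ and $n=(\|p\|/\chi)^L$. This gives the stated formulas, as well as $\chi^L\asymp1+t$ and $\nu\asymp1/(1+t)$.

It remains to bound $e$, which takes three estimates. First,
$$\langle e,pPp^2-yPy^2\rangle\ge-\langle e^2,Py^2\rangle .$$
Indeed, on an edge $vw$ put $X=e_vy_w+e_wy_v$ and $Y=e_ve_w$. The edge contributes a positive multiple of $2X^2+3XY+2Y^2\ge0$ to the difference of the two sides. Second, $\langle e,T_0p\rangle\le C\vartheta^2$, by (Y1), the bound $|m_+|\le\vartheta$, and the negative sign of the $w_-$ term. Third, by Hölder's inequality,
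$$\|yEy^2\|\le\|y\|_{20}\|Ey^2\|^{0.9}\|Ey^2\|_\infty^{0.1}\le C\vartheta .$$
With (Y2), these give
$$(\|e\|^2)'\le\Big(2\lambda+\nu^2+\big(4+o(1)+O(\lambda t)\big)\frac{\chi'}\chi\Big)\|e\|^2+C\vartheta^2 .$$
Since $4/L\le4/3$, the growth factor from $t'$ to $t$ is at most $C((1+t)/(1+t'))^{1.4}$. So $\|e\|^2\le C\vartheta^2(1+t)^{1.4}=O(D^{-0.2})$, and the assumed bound persists. ∎

**Lemma C.5.** *Assume (Y1)–(Y3) for a large constant $K$. For every fixed $K_0$, the interval $[0,K_0\log d]$ is controlled, and on it*
$$n\ge D^{-o(1)}/\max(\sqrt D,\log d).\tag{12}$$

*Proof.* By (9) and the hypothesis on $D$, the bound (12) implies
$$M\le D^{o(1)}\max(\sqrt D,\log d)^\beta\log d\le D^{1-2c}.$$
So it suffices to prove (12) on the controlled part of the interval. Up to $t_1$ it follows from Lemma C.4. There $Mn=O(1)$ by (9), and so $m_-=O(\vartheta)$ by (10). We next find a time $t_2$ with $\mathcal E(t_2)\gtrsim1/D$, up to which $n\ge D^{-1/2-o(1)}$. If the interval ends earlier, the same bounds apply to its end.

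*Case 1: $t_1=K/\lambda$.* Then $D=O(\log^2d)$. The quantity $(\log\|y\|)'=\langle y,Ny\rangle/\|y\|^2$ is the mean of an exponentially tilted spectral measure on $[-\lambda,\lambda]$. Its derivative is twice the variance of that measure. By (Y3), it lies in $[c_1\lambda,\lambda]$ for $t\ge1/\lambda$, with $c_1>0$ independent of $K$.

By Lemma C.4, on $[1/\lambda,K/\lambda]$ we have $s/n\ge(c_1-o(1))\lambda$ and $n\asymp\lambda$, with constants independent of $K$. Since $\mathcal E/n=s/n+(\log n)'/L$,
$$\int_{1/\lambda}^{K/\lambda}\mathcal E/n\;dt\ge c_1(K-1)-C\ge1 .$$
So $\mathcal E\gtrsim1/D$ at some $t_2\le t_1$.

*Case 2: $|m_+(t_1)|=\vartheta$.* While $|m_+|\le0.9$ and $Mn\le D^{0.05}$, (10) gives $|m_+|'\ge|m_+|/10$. This period lasts $O(\log D)$, and $\int m_+^2=O(1)$ over it. By (11), $n=D^{\pm o(1)}n(t_1)$ throughout; for the lower bound, use $(1/n)'\le L+o(1)/n$. By (9), $Mn\le D^{o(1)}$. Hence $|m_+|$ reaches $0.9$ at some $t_2$, and there $\mathcal E=n(1.62-n+o(1))\ge n/2\ge1/D$.

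Finally, suppose $n$ attains a new running minimum at $t>t_2$. Then $M(t)=O(\log d)$ by (9). Also $0\ge n'=L(\mathcal E-q)/2$. By (G5),
$$1/D\lesssim\mathcal E\le q\le2n^2+Cn\log d\,\log^2D/D,$$
which proves (12). ∎

#### C.5.3 The target emerges

**Lemma C.6.** *There is $c_0>0$ such that, with probability $1-o(1)$, $|m_+|>c_0$ at some time $t\le4\log d$.*

*Proof.* Fix $G$ as in Lemma C.1, and fix $\varepsilon$. Call $\xi$ *stuck* if (Y1)–(Y3) hold and $|m_+|\le c_0$ on $[0,4\log d]$. We show that if $\xi$ and $\tilde\xi=\xi+h\varepsilon$ are both stuck, with $h>0$, then $h\le d^{-3}$. Lines in direction $\varepsilon$ enter the cube through $d$ of its faces. By Fubini's theorem, the stuck set then has probability at most $d\cdot d^{-3}/(2/d)=o(1)$.

Let $\delta=\tilde z-z$, $r=\|\delta\|$ and $\sigma=\langle w_+,\delta\rangle$. Since $\tilde x(0)=x(0)+\frac h2|x(0)|+O(h^2)$, we have $\sigma(0)\gtrsim h$ and $r(0)=O(h)$. With $\Psi(z)=\|z\|^{L-2}zPz^2$,
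$$\delta'=T\delta+f-\big(\Psi(\tilde z)-\Psi(z)\big),\qquad f=(\tilde T-T)\tilde z,\qquad\|f\|\le Ch .$$
We claim that, while $r\le\|z\|/2$,
$$\sigma'\ge(1-n)\sigma+\langle w_+,f\rangle-(Cc_0+o(1))r,\qquad r'\le\sigma^2/r+(Cn+o(1))r+Ch.\tag{13}$$

For the first inequality, use
$$\langle w_+,\Psi(z)\rangle=n\langle w_+,z\rangle+\|z\|^{L-2}\langle w_+z,Ez^2\rangle .$$
From $z$ to $\tilde z$, the first term changes by $n\sigma+O(c_0r)$. The second changes by $O(\lambda D^{(1-c)/2}r)=o(r)$.

For the second inequality, take $\zeta$ on the segment from $z$ to $\tilde z$, and put $\hat x=\|\zeta\|^{L/2-1}\zeta$. Then
$$\langle\delta,\mathrm D\Psi(\zeta)\delta\rangle=\langle\delta^2,P\hat x^2\rangle+2\langle\delta\hat x,P(\delta\hat x)\rangle+(L-2)\frac{\langle\hat x,\delta\rangle\langle\delta\hat x,P\hat x^2\rangle}{\|\hat x\|^2}.$$
By Cauchy–Schwarz and (G5), the last term is at least $-\frac12\langle\delta^2,P\hat x^2\rangle-(Cn+o(1))r^2$. On an edge $vw$, put $X=\delta_v\hat x_w$ and $Y=\delta_w\hat x_v$. What remains is $(2dD)^{-1}$ times the sum over edges of
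$$\tfrac12(X^2+Y^2)+4XY\ge-8\min(X^2,Y^2).$$
Now
$$\min(X^2,Y^2)=\int_0^\infty k_v(\tau)k_w(\tau)\,d\tau,\qquad k_v(\tau)=\hat x_v^2\,\mathbf 1\{\delta_v^2>\tau\hat x_v^2\}.$$
Apply (G5) for each $\tau$, and use $k_v\le\hat x_v^2$ and $\int k_v\,d\tau\le\delta_v^2$. The normalized sum of the minima is at most $(Cn+o(1))r^2$. This proves (13).

By (11), a stuck trajectory has $n\le C/(1+t)+3c_0^2$. On any fixed interval $[0,t_0]$, (9) and (10) give $M=O(1)$ and $m_\pm=o(1)$. So $T\tilde z=o(1)$, and by (8), $\tilde z(t)$ is a positive multiple of $\tilde z(0)$ up to $o(1)$. With $Q=\operatorname{diag}(\varepsilon,0)$, we have $\tilde T-T=h(QT+TQ)+O(h^2)$. Therefore, on $[0,t_0]$,
$$\langle w_+,f\rangle=h\langle w_+,Q\tilde z\rangle+o(h)\ge-o(h).$$

By (13), $r\le C(t_0)h$ on $[0,t_0]$. Choose $t_0$ large, and then $c_0$ small. We get $\sigma(t_0)\gtrsim he^{t_0/2}$ and $r(t_0)\le R_0\sigma(t_0)$, where $R_0\ge2$ does not depend on $c_0$.

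After $t_0$, as long as $\sigma\ge\sigma(t_0)$ and $r\le R_0\sigma$, (13) gives $\sigma'\ge0.9\sigma$. On the boundary $r=R_0\sigma$ it gives $r'\le r/2$. So both conditions persist. So does $r\le\|z\|/2$, because $r\le R_0c_0(\|z\|+\|\tilde z\|)$. Since $\sigma$ is bounded at time $4\log d$, we conclude that $h=O(d^{-3.6})$. ∎

#### C.5.4 Convergence to the target

Fix a small $\eta$. Once $|m_+|>c_0$, (10) brings $|m_+|$ close to 1 in bounded time. Then (11) and (12) bring $n$ close to 1 within time $\log d$. Rescale $u,v$ to have equal norms, and put $x^*=(u,v)$. After replacing $x$ by $-x$ if needed, $e=x-x^*=(e_a,e_b)$ satisfies $\|e\|\le\eta$ by time $6\log d$.

On an observed entry, $w_{ij}-w^*_{ij}=X_{ij}+Y_{ij}$, where $X=e_av^\top+ue_b^\top$ and $Y=e_ae_b^\top$. Write $\|X\|_\Omega^2=(dD)^{-1}\sum_{\Omega_{\rm post}}X_{ij}^2$. By (G1) and (G2),
$$\|X\|_\Omega^2=(2+o(1))\|e\|^2+2d^{-2}(u^\top e_a)(v^\top e_b).$$
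The identity $|a|=|b|$ gives $|u^\top e_a-v^\top e_b|=O(d\|e\|^2)$. So $\|X\|_\Omega\asymp\|e\|$ when $\|e\|$ is small. On a controlled interval, (G5) gives $\|Y\|_\Omega^2\le(C\|e\|^2+o(1))\|e\|^2$.

Put $\ell=\|X+Y\|_\Omega^2$ and $\Gamma=Tx-xPx^2$. Then $\ell\asymp\|e\|^2$, and
$$-2\langle\Gamma,e\rangle=\langle X+Y,X+2Y\rangle_\Omega\gtrsim\|e\|^2 .$$
Thus $\|\Gamma\|^2\gtrsim\ell$. By (8), $x'=\Gamma+\frac{L-2}{2n}\langle x,\Gamma\rangle x$, so $\ell'\le-4\|\Gamma\|^2$ and $\|x'\|\le\frac L2\|\Gamma\|$. The loss therefore decays at a constant rate, and the remaining path length is $O(\sqrt\ell)$. In particular, $\|e\|$ stays $O(\eta)$.

If $K_0$ is large, $\|e\|\le1/d$ before time $K_0\log d$. From then on, the path-length bound gives $\|e\|_\infty=O(d^{-1/2})$. So the trajectory is controlled forever, and $x\to x^*$. ∎

Corollary 4.4 follows from Proposition 4.1, Theorem 4.2(a) and Theorem 4.3.

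## D Useful Lemmas

**Lemma D.1 (Polynomial gradient flows).** *Let $\phi$ be a polynomial.*

*(i) (Łojasiewicz; see Absil and Kurdyka, 2006.) Bounded gradient trajectories converge. Suppose $\phi\ge0$ and $\phi(\theta^*)=0$. For every $\eta>0$, each trajectory that starts close enough to $\theta^*$ converges to a zero of $\phi$ within $\eta$ of $\theta^*$.*

*(ii) (Kurdyka, 1998.) Pieces of gradient trajectories contained in a fixed ball have uniformly bounded length.*

*(iii) (Łojasiewicz's theorem and the center-stable manifold theorem; see Lee et al., 2019.) Gradient ascent of $\phi$ on a sphere converges. From almost every starting point, the Hessian at the limit has no positive eigenvalue.*

**Lemma D.2.** *Suppose $\nabla^2\phi(\theta^*)$ has a negative eigenvalue. For a small ball around $\theta^*$, the points whose trajectories stay in the ball for time $t$ have volume at most $Ce^{-ct}$.*

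*Proof.* Let $Q$ project onto the positive eigenspaces of $-\nabla^2\phi(\theta^*)$, and let $k$ be the least positive eigenvalue. Choose the ball so that the Hessian varies by at most $k/8$ on it. For the difference $\delta$ of two trajectories in the ball, put $V=|Q\delta|^2-|\delta-Q\delta|^2$. Whenever $V\ge0$,
$$V'\ge2k|Q\delta|^2-\tfrac k4|\delta|^2\ge kV .$$
So the set in question meets each line parallel to the range of $Q$ in a set of diameter $O(e^{-kt/2})$. Apply Fubini's theorem. ∎

**Lemma D.3 (Concentration).**

*(i) (Lei and Rinaldo, 2015, Theorem 5.2.) Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probability at most $p$, where $np\ge\log n$. Then $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability $1-o(1)$.*

*(ii) (Talagrand, 1996.) If $f$ is convex and 1-Lipschitz on $\mathbb R^d$, and $\varepsilon$ is uniform on $\{\pm1\}^d$, then $\Pr(f(\varepsilon)>\mathbb Ef+t)\le Ce^{-ct^2}$.*
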